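# Limits of Closed-Form Formulas for the Top Hessian Eigenspace of Wide Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhu, Wu, Wang and Ge proposed to read the top eigenspace of a layer's output Hessian from the product of the later weight matrices. We determine how far this formula can be improved. We consider bias-free, fully connected ReLU networks with $L$ hidden layers at Gaussian initialization, and take the infinite width limit first. The rates below concern the first layer.

On every data distribution, under a mild normalization, the product is optimal among formulas that respect sign changes of hidden neurons. Its overlap with the true eigenspace is nevertheless only $O(L^32^{-L})$. A polynomial formula of degree $K$, with $L\ll K\ll L^3$, has overlap at most $\exp\big(-(\tfrac{2}{3\pi}+o(1))\sqrt{L^3/K}\big)$, and the constant is sharp.

Among formulas that do not know the orientation of high-dimensional data, the Jacobian averaged over Gaussian noise is optimal. On the rectified Gaussian inputs of Wu et al., its overlap decreases with depth to exactly $1/2$. For their two-layer model, the product has limiting overlap $0.829\ldots$ rather than $1$, which corrects one assertion of their paper.

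## 1 Introduction

The Hessian of a classifier with $c$ classes often has about $c$ large eigenvalues (Sagun et al., 2017). Wu et al. (2020) trace them to the *output Hessian* of a layer, which is the Hessian of the loss with respect to that layer's pre-activations. They also give a formula for its top eigenspace: multiply the later weight matrices, take the row space, and remove the direction that shifts all logits equally. They state this as a theorem for two layers and as a heuristic for deeper networks.

The formula is a single matrix product, it has low degree, and it uses no data. Each of these three features could limit its accuracy, which leads to our question:

> *How much of the top eigenspace can any formula in the weights recover?*

We answer it for each feature separately, with matching upper and lower bounds. All results are for bias-free, fully connected ReLU networks at Gaussian initialization. The width tends to infinity while the depth, the number of classes and the degree stay fixed. The data are independent of the weights, and the inputs are nonzero with $\mathbb E\|x\|^2=O(d)$ in dimension $d$.

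### 1.1 Outline

**Matrix algebra cannot improve the product.** Composing the layer maps, transposing, inverting and taking spectral projections all respect sign changes of hidden neurons. Theorem 4.1 shows that the product is the best formula with this symmetry, on every data distribution. For the first layer its overlap is exponentially small in the depth.

**Without data, one can recover half.** Theorem 4.2 studies the Jacobian averaged over Gaussian noise. On every data distribution it improves on the product by the same factor, which is $\Theta(2^L/L^3)$ for the first layer. It is optimal when $d\to\infty$ and the orientation of the data is unknown. For rectified Gaussian inputs its first-layer overlap tends to $1/2$.

**Polynomial formulas need degree $L^3$.** Theorem 4.3 bounds the first-layer overlap of all formulas of degree $K$, including those whose coefficients depend on the data. For rectified Gaussian inputs and similar distributions it gives the exact optimum for every $L$ and $K$.

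### 1.2 Related Works

**Hessian outliers.** Papyan (2019) and Fort and Ganguli (2019) explain the outliers through averages of logit gradients. Karakida et al. (2019) relate the top Fisher eigenvectors of random networks to mean gradients, so the role of an averaged Jacobian is not new. More recent work studies block structure (Dong et al., 2025), symmetry (Arjevani, 2026), and how the spectrum depends on the data (Singh et al., 2026). The closest work is Wu et al. (2020). We know of no earlier limit on the accuracy of a whole class of formulas for this eigenspace.

**Wide networks.** Our kernel is the arc-cosine kernel (Cho and Saul, 2009; Daniely et al., 2016). Lemma A.1 is a two-network version of the backward recursion for the neural tangent kernel (Jacot et al., 2018; Arora et al., 2019). The large-depth behavior of the unperturbed recursion is known (Hayou et al., 2019). Liang and Tran-Bach (2022) treat such kernels as probability generating functions. We prove the versions we need.

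**Lower bound techniques.** Schramm and Wein (2022) bound the mean-square accuracy of low-degree estimators. Such bounds do not directly control subspace overlap, which normalizes the estimate separately for each draw of the weights. We instead combine correlated copies of an instance, as in Gamarnik et al. (2020), with dimension counting, as in lower bounds for kernel methods (Kamath et al., 2020).

## 2 Preliminaries and Notations

**Neural networks.** There are $L$ hidden layers of width $n$ and $c\ge2$ logits. The matrices $W_1,\dots,W_{L+1}$ have independent centered Gaussian entries, of variance $1/d$ in $W_1$ and $1/n$ elsewhere. With $\sigma$ the ReLU, put
$$z_1=W_1x,\qquad z_{l+1}=W_{l+1}\sigma(z_l),\qquad D_l=\operatorname{diag}(1\{z_l>0\}).$$
The symbols $o_P$ and $O_P$ refer to probability as $n\to\infty$.

**Data.** The dimension $d$ and the input distribution may depend on $n$, but not on the weights. We call the data *admissible* if $x\ne0$ and $\mathbb E_x\|x\|^2=O(d)$. Any fixed training set of nonzero vectors is admissible.

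Let $r_{xx'}$ be the cosine between two independent inputs. Admissible data are *$\rho$-equicorrelated* if $r_{xx'}\to\rho\in[0,1)$ in probability. Rectified Gaussian inputs $x=\sigma(g)$, with $g\sim\mathcal N(0,I_d)$ and $d\to\infty$, have $\rho=1/\pi$. Here we discard $x=0$, which only rescales the Hessian.

**Hessians.** Fix a layer $k\le L$ and let $m=L-k+1$. The rescaled Jacobian of the logits with respect to $z_k$ is
$$G(x)=2^{m/2}\,W_{L+1}D_LW_L\cdots W_{k+1}D_k\in\mathbb R^{c\times n}.$$
Let $p=\operatorname{softmax}(z_{L+1})$ and $A(x)=\operatorname{diag}(p)-pp^\top$. Up to the factor $2^m$, the output Hessian for the cross-entropy loss is
$$M=\mathbb E_x[G(x)^\top A(x)G(x)].$$

**Definition 2.1 (Overlap).** Let the columns of $U$ be orthonormal eigenvectors for the $c-1$ largest eigenvalues of $M$. For a subspace $V$ of dimension at most $c-1$, with orthogonal projection $P_V$, set
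$$\operatorname{Ov}(V)=\|P_VU\|_F^2/(c-1).$$
This is the overlap used by Wu et al.

**Kernels.** On $[-1,1]$ define
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi},\qquad \kappa'(t)=\frac12+\frac{\arcsin t}{\pi}.$$
Let $q_1=0$ and $q_{l+1}=\kappa(q_l)$, so that $q_2=1/\pi$ and $q_l\uparrow1$. For $r,s\in[-1,1]$, put
$$t_1=r,\qquad t_{l+1}=s\kappa(t_l),\qquad \beta(r,s)=\prod_{l=k}^{L}s\,\kappa'(t_l),\qquad \beta(r)=\beta(r,1).\tag{1}$$
Both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients summing to one, and hence so does $\beta$. Define $b_j$ and $\beta_K$ by
$$\beta(sr,s)=\sum_{j\ge0}b_j(r)s^j,\qquad \beta_K(r)=\sum_{j\le K}b_j(r).\tag{2}$$

## 3 Formulas for the Top Eigenspace

A *formula* is a measurable map from the weights $W$ to a subspace $V(W)\subseteq\mathbb R^n$ of dimension at most $c-1$. It may depend on $n$ and on the data distribution.

### 3.1 The product formula and the noise formula

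Let
$$S=2^{-m/2}W_{L+1}\cdots W_{k+1},\qquad G_\circ=\mathbb E[G(x)\mid W_2,\dots,W_{L+1}].$$
The matrix $G_\circ$ does not depend on $x$. It is the average Jacobian when $z_1$ is replaced by standard Gaussian noise. Define
$$V_{\rm prod}=\{S^\top a:a\perp\mathbf 1\},\qquad V_{\rm noise}=\{G_\circ^\top a:a\perp\mathbf 1\}.$$
The first is the formula of Wu et al. Since $SS^\top\to2^{-m}I$, it agrees asymptotically with the orthogonal complement of $S^\top\mathbf 1$ in the row space of $S$. The two formulas coincide when $L=1$.

### 3.2 Three classes of formulas

**Definition 3.1 (Sign-equivariant).** For diagonal sign matrices $E_1,\dots,E_L$, put $W_l^E=E_lW_lE_{l-1}$, where $E_0$ and $E_{L+1}$ are identities. A formula is *sign-equivariant* if $V(W^E)=E_kV(W)$ for all such $E$.

View each $W_l$ as a map between consecutive layers. Any formula built from these maps by composition, sums, transposes, pseudo-inverses and spectral projections is sign-equivariant. It may also use fixed vectors and matrices on the input and output spaces, such as moments of the data.

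**Definition 3.2 (Blind).** A formula is *blind* in either of two situations:

1. It does not read $W_1$.
2. It reads all the weights, but $d\to\infty$ and the network's inputs are $Ox$. Here $O$ is a uniformly random orthogonal matrix, independent of $W$ and not given to the formula.

The rotation does not change the distribution of $\operatorname{Ov}(V_{\rm noise})$.

**Definition 3.3 (Degree).** A formula has *degree $K$* if $V(W)$ lies in the span of $R_0$ vectors whose coordinates are polynomials of degree at most $K$ in the weights. The number $R_0$ must be independent of $n$.

The product formula is sign-equivariant, blind, and of degree $m$.

## 4 Optimal Formulas for Infinite Width ReLU Networks

Put
$$\alpha=\frac{2^{-m}}{\beta(0)}=\prod_{l=k}^L\frac1{2\kappa'(q_l)}.$$
For $k=1$, Lemma A.4 gives $\alpha=\Theta(L^32^{-L})$.

**Theorem 4.1.** For admissible data and every sign-equivariant formula $V$,
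$$\operatorname{Ov}(V)\le\operatorname{Ov}(V_{\rm prod})+o_P(1)\le\alpha+o_P(1).$$
For $\rho$-equicorrelated data, $\operatorname{Ov}(V_{\rm prod})\to2^{-m}/\beta(\rho)$ in probability.

**Theorem 4.2.** Let the data be admissible.

(a) $\operatorname{Ov}(V_{\rm prod})=\alpha\operatorname{Ov}(V_{\rm noise})+o_P(1)$.

(b) Every blind formula satisfies $\operatorname{Ov}(V)\le\operatorname{Ov}(V_{\rm noise})+o_P(1)$.

(c) For $\rho$-equicorrelated data, $\operatorname{Ov}(V_{\rm noise})\to\beta(0)/\beta(\rho)$ in probability. This ratio is at least a positive constant that depends only on $\rho$.

(d) Suppose $c=2$, and $|r_{xx'}|\le\rho<1$ with probability tending to one. Then $\operatorname{Ov}(V_{\rm noise})\ge\beta(0)/\beta(\rho)-o_P(1)$.

**Theorem 4.3.** Let $k=1$. With the absolute constant $s_0<1$ of Lemma A.3, define
$$\bar\omega(L,K)=\inf_{s_0\le s\le1}\frac{8\,\beta(0,s)}{s^K\beta(0)},\qquad \omega_\rho(L,K)=\frac{\beta_K(\rho)}{\beta(\rho)}.$$

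(a) For admissible data, every formula of degree $K$ has $\operatorname{Ov}(V)\le\bar\omega(L,K)+o_P(1)$.

(b) For $\rho$-equicorrelated data, every formula of degree $K$ has $\operatorname{Ov}(V)\le\omega_\rho(L,K)+o_P(1)$. Some formula of degree $K$ attains this limit.

(c) Fix $\rho\in[0,1)$. If $K/L\to\infty$ and $K/L^3\to0$, then both $\bar\omega$ and $\omega_\rho$ have the form
$$\exp\Big(-\Big(\frac2{3\pi}+o(1)\Big)\sqrt{L^3/K}\Big).$$
Moreover, $\omega_\rho(L,K)\ge1-C_\rho L^3/K$ for all $L,K\ge1$, with $C_\rho$ depending only on $\rho$.

Since $\bar\omega$ is nondecreasing in $K$, degree $o(L^3)$ gives vanishing overlap on all admissible data. On equicorrelated data, degree $O(L^3)$ suffices for any fixed overlap below one.

**Remark.** The noise formula can be computed by sampling. Using $T$ noise samples multiplies its limiting overlap by $T\beta(0)/(T\beta(0)+1-\beta(0))$; see Section B.1. For $k=1$, a fixed relative accuracy therefore takes $O(L^3)$ samples, whatever the data.

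**Proof Sketch.** The full proofs are in Appendices A and B. They have three parts.

**(1) Reduction to one input.** The top eigenvectors are averages of rows of $G(x)$ with bounded coefficients. It is therefore enough to find which part of a single Jacobian a formula can align with.

**(2) The visible part of the Jacobian.** For the three classes this part is, respectively, $S$, $G_\circ$, and the Hermite truncation of $G(x)$ at degree $K$. We construct many correlated copies of the problem. The answers of the formula on all copies fit in one subspace of small dimension. The remaining parts of the Jacobians spread over many more dimensions, so the formula is nearly orthogonal to them.

**(3) Size of the visible part.** All inner products involved converge to values given by (1) and (2). A comparison of Taylor coefficients removes the dependence on the data. The rate in Theorem 4.3(c) comes from the fixed point of $t\mapsto e^{-\tau}\kappa(t)$, which lies at an angle of order $\tau^{1/3}$.

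## 5 Implications for Rectified Gaussian Inputs

For these inputs $\rho=1/\pi=q_2$. The recursion for the data is then the recursion for noise shifted by one layer, and the ratio in Theorem 4.2(c) telescopes:
$$\operatorname{Ov}(V_{\rm noise})\to\frac{\kappa'(q_k)}{\kappa'(q_{L+1})}>\frac12,\qquad \operatorname{Ov}(V_{\rm prod})\to\prod_{l=k+1}^{L+1}\frac1{2\kappa'(q_l)}.$$
The table evaluates these limits for $k=1$.

| Hidden layers $L$ | 1 | 2 | 3 | 5 | 8 | $L\to\infty$ |
|---|---|---|---|---|---|---|
| Product (best sign-equivariant formula) | 0.829 | 0.624 | 0.441 | 0.196 | 0.048 | $\Theta(L^32^{-L})$ |
| Noise (best blind formula) | 0.829 | 0.753 | 0.707 | 0.655 | 0.614 | $1/2$ |

**The two-layer case.** Theorem 4.2 of Wu et al. includes the assertion that, for $L=1$, the top eigenspace is asymptotically $V_{\rm prod}$. The limiting overlap is in fact
$$\Big(1+\frac2\pi\arcsin\frac1\pi\Big)^{-1}=0.829\ldots,$$
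and by our Theorem 4.2(b) no other function of $W_2$ does better.

The discrepancy comes from the first lemma of their proof, which treats a row sum of a weight matrix as $o_P(1)$. That sum is standard normal. Since the inputs have nonzero mean, different neurons are active with different probabilities. This correction does not contradict their statements about the eigengap or the Kronecker approximation.

## 6 Limitations and Conclusions

At initialization and infinite width, the product formula is optimal within matrix algebra, yet its first-layer overlap decays exponentially with depth. A constant overlap requires polynomial degree of order $L^3$. On equicorrelated data it can also be reached without any data, by averaging over noise.

Our results concern the output Hessian, and they give no rates in the width. They do not cover trained networks. For three hidden layers, Theorem 4.1 caps the first-layer overlap of the product at $\alpha\approx0.624$ on all admissible data. Wu et al. report $0.880$ for such a network trained on CIFAR-10. The infinite width theory at initialization therefore cannot explain that observation, and explaining it remains open.

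## Appendix A. Detailed Derivations

### A.1 Inner products of Jacobians

For $l\ge2$, every moment of the spectral norm $\|W_l\|$ is bounded uniformly in $n$. The same is therefore true of $\sup_x\|G(x)\|$. Rescaling $z_1$ by a positive number changes no gate $D_l$, so in this section we normalize its coordinates to have variance one.

**Lemma A.1.** Consider two networks with Jacobians $G$ and $G'$. Suppose the coordinates of $(z_1,z_1')$ are independent standard Gaussian pairs with correlation $r$. Suppose that, independently, corresponding weights in the later layers are independent Gaussian pairs with correlation $s$. Then, uniformly in $r\in[-1,1]$,
$$GG'^\top\to\beta(r,s)I\quad\text{in }L^2.$$
Now let $s=1$, and replace the gates of one or both networks by the constant $1/2$, or by fresh independent fair $0/1$ coins. Then the limit is $2^{-m}I$.

*Proof.* By the moment bounds and compactness, it suffices to prove convergence in probability along any sequence $r_n\to r$.

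Write $G=W_{L+1}Y$ and $G'=W'_{L+1}Y'$. Given the hidden layers, $GG'^\top$ has mean $(s/n)\operatorname{tr}(YY'^\top)I$, and its entries have variance $O(\|Y\|^2\|Y'\|^2/n)$. For an independent $g\sim\mathcal N(0,I_n)$, the number $\langle Yg,Y'g\rangle/n$ has mean $\operatorname{tr}(YY'^\top)/n$ and variance of the same order. Thus
$$GG'^\top=\frac sn\langle Yg,Y'g\rangle I+o_P(1).$$

We compute this inner product by a forward pass. Rescale each layer so that $h_l=\sqrt2\sigma(z_l)$ and $z_{l+1}=W_{l+1}h_l$. For $l\ge k$ put
$$y_k=g,\qquad v_l=\sqrt2D_ly_l,\qquad y_{l+1}=W_{l+1}v_l.$$
Then $v_L=Yg$. Define the primed vectors in the same way, with the same $g$.

Given the earlier layers, the $n$ coordinates of $(z_l,z_l',y_l,y_l')$ are i.i.d. centered Gaussian vectors. For $l<k$, omit $y_l$ and $y_l'$. We claim that their covariance converges. In the limit, $(z,z')$ is a standard pair with correlation $t_l$, independent of $(y,y')$. The first property holds at $l=1$, and the independence holds at $l=k$ because $g$ is independent of the weights.

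Assume the claim at layer $l$. By Chebyshev's inequality, each normalized inner product converges to its Gaussian expectation. Hence $\|h_l\|^2/n\to1$, $\|v_l\|^2/n\to\mathbb E y^2$, and
$$\frac{\langle h_l,h_l'\rangle}n\to2\,\mathbb E[\sigma(z)\sigma(z')]=\kappa(t_l),$$
$$\frac{\langle v_l,v_l'\rangle}n\to2\Pr[z>0,z'>0]\,\mathbb E[yy']=\kappa'(t_l)\,\mathbb E[yy'].$$
The normalized inner products of $v_l,v_l'$ with $h_l,h_l'$ tend to zero, since $(y,y')$ is centered and independent of $(z,z')$. These inner products give the covariance at layer $l+1$, with an extra factor $s$ between different networks. This proves the claim. Multiplying the factors gives $\beta(r,s)$.

With replaced gates the same induction applies, and each factor $\kappa'(t_l)$ becomes $2\cdot\frac12\cdot\frac12=\frac12$. ∎

Take independent copies of $W_1$, so that $r=0$ and $s=1$, and apply Jensen's inequality. Together with Lemma A.1, this gives the following limits in $L^2$, uniformly in $x$:
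$$G(x)G_\circ^\top,\ G_\circ G_\circ^\top\to\beta(0)I,\qquad G(x)S^\top,\ SS^\top\to2^{-m}I.\tag{3}$$

Let $G_{\le K}(x)$ be the entrywise $L^2$ projection of $G(x)$ onto polynomials of degree at most $K$ in the weights. Let $G_{>K}=G-G_{\le K}$.

**Lemma A.2.** Let $W$ and $W'$ have correlation $s$ in all layers, and let $r=r_{xx'}$. A prime denotes evaluation at $(x',W')$. Uniformly in $x,x'$, the following limits hold in $L^1$:
$$G_{\le K}G_{\le K}'^\top,\ \ G_{\le K}G'^\top\to\sum_{j\le K}b_j(r)s^jI,\qquad G_{>K}G_{>K}'^\top\to\sum_{j>K}b_j(r)s^jI.$$

*Proof.* For a bounded sequence $f$, let $G_f$ be obtained by multiplying the Hermite component of $G$ of degree $j$ by $f(j)$. We show that
$$G_fG_{f'}'^\top\to\sum_jf(j)f'(j)b_j(r)s^jI\tag{4}$$
whenever $f$ and $f'$ are eventually constant.

First take $f(j)=a^j$ and $f'(j)=a'^j$, with $a,a'\in(0,1]$. By Mehler's formula, $G_f$ is the average of $G$ at the weights $aW+\sqrt{1-a^2}\,\widetilde W$, over an independent copy $\widetilde W$. The left side of (4) is thus a conditional expectation of a product of Jacobians whose weights have correlation $aa's$. By Lemma A.1 and Jensen's inequality it converges to $\beta(aa'sr,aa's)I$, which is (4).

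By bilinearity, (4) holds when $f$ and $f'$ are polynomials in $2^{-j}$. By the Weierstrass theorem, such sequences approximate any eventually constant sequence uniformly. Both sides of (4) are stable under this approximation, because $\|G_f\|_{L^2}\le\|f\|_\infty\|G\|_{L^2}$ and $\sum_j|b_j(r)|\le1$. ∎

### A.2 Properties of the kernel

For power series in $r$, write $F\preceq H$ if each coefficient of $F$ is at most the corresponding coefficient of $H$.

**Lemma A.3.** There is an absolute constant $s_0\in(0,1)$ such that, for $s_0\le s\le1$,
$$\beta_K(r)\preceq\frac{8\,\beta(0,s)}{s^K\beta(0)}\,\beta(r).$$

*Proof.* Nonnegativity of the coefficients gives $\beta_K(r)\preceq s^{-K}\beta(sr,s)\preceq s^{-K}\beta(r,s)$. It remains to compare $\beta(r,s)$ with $\beta(r)$, which we do one factor at a time.

Let $Q_l(r)$ be $t_l(r)$ at $s=1$, and let $a_l=t_l(0)$. By induction $t_l\preceq Q_l$, and in particular $a_l\le q_l$. Suppose a number $\gamma_l$ satisfies
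$$\kappa^{(i)}(a_l)\le\gamma_l\,\kappa^{(i)}(q_l)\quad\text{for all }i\ge1.\tag{5}$$
Expanding around the constant terms then gives
$$\kappa'(t_l)=\sum_{i\ge0}\frac{\kappa^{(i+1)}(a_l)}{i!}(t_l-a_l)^i\preceq\gamma_l\sum_{i\ge0}\frac{\kappa^{(i+1)}(q_l)}{i!}(Q_l-q_l)^i=\gamma_l\,\kappa'(Q_l).$$

For $l\le3$ take $\gamma_l=2\kappa'(a_l)/\kappa'(q_l)$. This is at least one, so (5) holds.

For $l\ge4$ take $\gamma_l=\kappa'(a_l)/\kappa'(q_l)$. The sequence $a_l$ increases and $q_4>0.6$, so we can choose $s_0$ such that $a_l\ge1/2$ for all $l\ge4$. The function $f=\kappa''=1/(\pi\sqrt{1-t^2})$ satisfies $(1-t^2)f'=tf$. Differentiating $i$ times gives
$$(1-t^2)f^{(i+1)}=(2i+1)t\,f^{(i)}+i^2f^{(i-1)}.$$
All derivatives are nonnegative on $[0,1)$. Hence, for $i\ge2$ and $t\in[1/2,1)$,
$$(\log\kappa^{(i)})'(t)\ge\frac t{1-t^2}\ge\frac1{\sqrt{1-t^2}\,(\pi-\arccos t)}=(\log\kappa')'(t).$$
The second inequality uses $t(\pi-\arccos t)\ge\pi/3>1$. Integrating from $a_l$ to $q_l$ proves (5).

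Finally, $\prod_ls\gamma_l\le8\beta(0,s)/\beta(0)$. ∎

**Lemma A.4.** Let $k=1$, fix $\rho\in[0,1)$, and put $B(s)=\beta(s\rho,s)/\beta(\rho)$. With constants depending on $\rho$:

(a) $\beta(\rho)=\Theta(L^{-3})$.

(b) $B'(1)=O(L^3)$.

(c) If $\tau\to0$ and $\tau L^3\to\infty$, then $-\log B(e^{-\tau})\sim L(3\tau/\pi^2)^{1/3}$.

*Proof.* We use
$$\kappa(\cos\theta)=\cos\theta+\frac{\theta^3}{3\pi}+O(\theta^5),\qquad\kappa'(\cos\theta)=1-\frac\theta\pi.\tag{6}$$

(a) Let $\cos\theta_l$ be the sequence (1) with $r=\rho$ and $s=1$. Since $\kappa(t)>t$ on $[0,1)$, we have $\theta_l\downarrow0$. By (6),
$$\frac1{\theta_{l+1}}=\frac1{\theta_l}+\frac1{3\pi}+O(\theta_l).$$
Thus $\theta_l=3\pi/l+O(l^{-2}\log(l+1))$, and $\prod_{l\le L}(1-\theta_l/\pi)=\Theta(L^{-3})$.

(b) Start the recursion at $t_1=s\rho$, and let $\dot t_l$ be the derivative in $s$ at $s=1$. Then $\dot t_1\le1$ and $\dot t_{l+1}\le1+\dot t_l$, so $\dot t_l\le l$. Also $\kappa''(\cos\theta_l)=1/(\pi\sin\theta_l)=O(l)$. Therefore
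$$B'(1)=L+\sum_{l\le L}\frac{\kappa''(\cos\theta_l)}{\kappa'(\cos\theta_l)}\,\dot t_l=O(L^3).$$

(c) Let $s=e^{-\tau}$ and $t_1=s\rho$, and write $t_l=\cos\phi_l$. The contraction $s\kappa$ has a unique fixed point $\cos\phi$ in $[0,1]$. As $\tau\to0$ we have $\phi\to0$, and (6) gives $\phi\sim(3\pi\tau)^{1/3}$. In particular $L\phi\to\infty$. For small $\tau$, monotonicity gives $\phi_l\ge\max(\phi,\theta_l)$.

For a bound in the other direction, let $\psi(y)=1-\kappa(1-y)$ on $[0,2]$. This function is increasing and concave with $\psi(0)=0$, so it is subadditive. The numbers $1-t_l$ follow the map $y\mapsto1-s+s\psi(y)$, which fixes $1-\cos\phi$. Induction now gives
$$1-\cos\phi_l\le(1-\cos\phi)+(1-\cos\theta_l).$$
The base case uses $1-s\le1-\cos\phi$. It follows that $\sin(\phi_l/2)\le\sin(\phi/2)+\sin(\theta_l/2)$. All angles lie in $[0,\pi/2]$, so
$$0\le\phi_l-\theta_l\le\sqrt2\,\phi,\qquad0\le\phi_l-\phi\le\sqrt2\,\theta_l.$$

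Now
$$-\log B(s)=L\tau+\sum_{l\le L}\log\frac{\pi-\theta_l}{\pi-\phi_l}.$$
Each term with $l\le1/\phi$ is $O(\phi)$. Each later term is $\phi/\pi+O(\phi^2+1/l)$. The total is
$$\frac{L\phi}\pi+O\big(1+L\phi^2+\log(L\phi)\big)\sim\frac{L\phi}\pi.\qquad∎$$

## Appendix B. Main Proof

### B.1 Structure of the top eigenvectors

**Lemma B.1.** For admissible data there are random $c\times(c-1)$ matrices $C(x)$ such that
$$U=\mathbb E_x[G(x)^\top C(x)],\qquad\mathbf 1^\top C(x)=0,\qquad\sup_x\|C(x)\|=O_P(1).$$
They satisfy
$$\mathbb E_{x,x'}\big[\beta(r_{xx'})\langle C(x),C(x')\rangle_F\big]=c-1+o_P(1).\tag{7}$$

*Proof.* For a unit vector $a\perp\mathbf 1$,
$$a^\top A(x)a=\sum_ip_i(a_i-p^\top a)^2\ge\min_ip_i\ge\frac1c\,e^{-2\|z_{L+1}\|}.$$
The mean of $\|z_{L+1}\|^2$ over weights and data is at most $c\,\mathbb E_x\|x\|^2/d=O(1)$. By Jensen's inequality, $1/\lambda_{c-1}(\mathbb E_xA)=O_P(1)$.

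By (3), $SMS^\top=4^{-m}\mathbb E_xA+o_P(1)$ and $\|S\|=O_P(1)$. Hence $1/\lambda_{c-1}(M)=O_P(1)$.

Let $\Lambda$ be the diagonal matrix of the top $c-1$ eigenvalues of $M$. It is invertible with probability tending to one, and we work on that event. Set $C(x)=A(x)G(x)U\Lambda^{-1}$. The first three claims follow from $U=MU\Lambda^{-1}$, $A\mathbf 1=0$ and $\|A\|\le1$. Expanding $\|U\|_F^2=c-1$ and applying Lemma A.1 gives (7). ∎

Write $\bar C=\mathbb E_xC(x)$ and $\xi=\|\bar C\|_F^2/(c-1)$. By (7),
$$\xi\to1/\beta(\rho)\quad\text{in probability for $\rho$-equicorrelated data.}\tag{8}$$

**Lemma B.2.** Let $Y$ be a random $c\times n$ matrix. Suppose $YY^\top=aI+o_P(1)$ and $YU=b\bar C+o_P(1)$, for constants $a>0$ and $b$. Then the subspace $\{Y^\top v:v\perp\mathbf 1\}$ has overlap $(b^2/a)\,\xi+o_P(1)$.

*Proof.* Let the columns of $F$ be an orthonormal basis of $\mathbf 1^\perp$. The columns of $a^{-1/2}Y^\top F$ span the subspace and are asymptotically orthonormal. Also $\|F^\top\bar C\|_F=\|\bar C\|_F$, since $\mathbf 1^\top\bar C=0$. ∎

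By (3) and Lemmas B.1 and B.2,
$$\operatorname{Ov}(V_{\rm prod})=2^{-m}\xi+o_P(1),\qquad\operatorname{Ov}(V_{\rm noise})=\beta(0)\,\xi+o_P(1).\tag{9}$$
For an average of $T$ independent noise Jacobians, Lemma A.1 gives $b=\beta(0)$ and $a=\beta(0)+(1-\beta(0))/T$. This proves the remark in Section 4.

### B.2 The part of the Jacobian that a formula cannot see

**Lemma B.3.** Let $X$ be a random $c\times n$ matrix and $P$ a random orthogonal projection. Suppose that for each $\varepsilon>0$ there are integers $N,R$ and a positive semidefinite $N\times N$ matrix $\Gamma$, all independent of $n$, and random pairs $(X_i,P_i)_{i\le N}$, with the following properties.

1. Each $\|X_iP_i\|_F$ has the same distribution as $\|XP\|_F$.
2. The ranges of the projections $P_i$ together span at most $R$ dimensions.
3. $X_iX_j^\top\to\Gamma_{ij}I$ in probability.
4. The $R$ largest eigenvalues of $\Gamma/N$ sum to at most $\varepsilon$.

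Then $\|XP\|_F\to0$ in probability.

*Proof.* Let $\Pi$ project onto the span in property 2, and let $H=N^{-1}\sum_iX_i^\top X_i$. Then
$$\frac1N\sum_i\|X_iP_i\|_F^2\le\operatorname{tr}(\Pi H)\le\sum_{j\le R}\lambda_j(H).$$
The nonzero eigenvalues of $H$ are those of the block matrix $(X_iX_j^\top/N)_{i,j}$, which converges to $(\Gamma/N)\otimes I_c$. The right side is therefore at most $c\varepsilon+o_P(1)$. By property 1 and concavity of $\min(1,\cdot)$,
$$\limsup_n\mathbb E\min(1,\|XP\|_F^2)\le c\varepsilon.\qquad∎$$

**Lemma B.4.** Let $V$ be a formula and $P=P_V$. Then $\sup_x\mathbb E\|X(x)P\|_F\to0$ in each of the following cases.

(a) $V$ is sign-equivariant and $X(x)=G(x)-S$.

(b) $V$ is blind and $X(x)=G(x)-G_\circ$. In the rotated case, $G(x)$ stands for $G(Ox)$.

(c) $V$ has degree $K$ and $X(x)=G_{>K}(x)$.

*Proof.* The matrices $X(x)$ are uniformly bounded in $L^2$. It therefore suffices to prove convergence in probability along an arbitrary sequence of inputs $x=x_n$. We verify the hypotheses of Lemma B.3.

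(a) Draw $N$ independent uniform collections of signs $E^{(i)}$. Put $X_i=X(x;W^{E^{(i)}})E_k^{(i)}$ and $P_i=P_{V(W)}$. Since $W^E$ has the same law as $W$, equivariance gives property 1. Property 2 holds with $R=c-1$.

The sign matrices commute with the gates and cancel in pairs, so
$$X_i=2^{m/2}W_{L+1}D_L^{(i)}W_L\cdots W_{k+1}D_k^{(i)}-S,$$
where $D_l^{(i)}$ are the gates of the $i$-th flipped network. Its pre-activation at layer $l$ is $E_l^{(i)}$ times a vector determined by $W$ and the earlier signs. Almost surely this vector has no zero coordinate, unless an earlier layer is entirely inactive. Outside an event of probability at most $NL2^{-n}$, the gates therefore agree with fair coins that are independent of each other and of $W$.

By Lemma A.1, property 3 holds with $\Gamma=(1-2^{-m})I_N$. Property 4 holds for large $N$.

(b) If $V$ does not read $W_1$, obtain the $X_i$ from $N$ independent copies of $W_1$. In the rotated case, obtain them from $N$ independent rotations $O_i$. The cosines between different $O_ix$ tend to zero because $d\to\infty$.

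In both cases all $P_i$ equal $P$, so $R=c-1$. By Lemma A.1 and (3), $\Gamma=(1-\beta(0))I_N$. Again take $N$ large.

(c) Let $W^{[1]},\dots,W^{[h]}$ be independent copies of the weights. Index $N=2^h$ networks by $u\in\{\pm1\}^h$, with
$$W^u=h^{-1/2}\sum_{i\le h}u_iW^{[i]}.$$
Each has the law of $W$. Let $(X_u,P_u)$ be $(X,P)$ evaluated at $W^u$. This gives property 1.

Each of the $R_0$ vectors in Definition 3.3 becomes a polynomial of degree at most $K$ in $u$. It has at most $(h+1)^K$ vector coefficients. So property 2 holds with $R=R_0(h+1)^K$.

The networks $W^u$ and $W^{u'}$ have correlation $\langle u,u'\rangle/h$. Lemma A.2 gives property 3 with
$$\Gamma_{uu'}=\sum_{j>K}b_j(1)\big(\langle u,u'\rangle/h\big)^j.$$

To find the eigenvalues, draw $j$ indices independently and uniformly from $\{1,\dots,h\}$. Let $\mathcal I_j$ be the set of indices drawn an odd number of times. Then
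$$\big(\langle u,u'\rangle/h\big)^j=\sum_{I}\Pr[\mathcal I_j=I]\prod_{i\in I}u_iu_i'.$$
So $\Gamma/N$ has one eigenvalue $\sum_{j>K}b_j(1)\Pr[\mathcal I_j=I]$ for each subset $I$.

Some index repeats with probability at most $j^2/h$. A given set arises without a repeat with probability at most $j!/h^j$. Any $R$ eigenvalues therefore sum to at most
$$\sum_{j>K}b_j(1)\min\Big\{1,\ \frac{j^2}h+\frac{R_0(h+1)^K\,j!}{h^j}\Big\}.$$
This tends to zero as $h\to\infty$ by dominated convergence, which gives property 4. ∎

### B.3 Proof of Theorems 4.1 and 4.2

Let $V$ be sign-equivariant. Lemmas B.1 and B.4(a) give
$$P_VU=P_VS^\top\bar C+o_P(1).$$
Hence, by (3),
$$\operatorname{Ov}(V)\le\frac{\|S^\top\bar C\|_F^2}{c-1}+o_P(1)=2^{-m}\xi+o_P(1).$$
By (9), this is the first inequality of Theorem 4.1. For blind $V$, Lemma B.4(b) gives $\operatorname{Ov}(V)\le\beta(0)\xi+o_P(1)$ in the same way. This is Theorem 4.2(b).

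Equation (9) also gives Theorem 4.2(a). Since $\operatorname{Ov}(V_{\rm noise})\le1$, the second inequality of Theorem 4.1 follows. The two limits for equicorrelated data follow from (8) and (9).

For the uniform bound in Theorem 4.2(c), telescoping gives
$$\frac{\beta(q_i)}{\beta(q_{i+1})}=\frac{\kappa'(q_{k+i-1})}{\kappa'(q_{L+i})}\ge\frac12.$$
Choose $j$ with $\rho\le q_j$. Since $\beta$ is increasing, $\beta(0)/\beta(\rho)\ge2^{1-j}$.

It remains to prove Theorem 4.2(d). Let $e=(1,-1)^\top/\sqrt2$ and $\lambda=\lambda_1(M)$. Write $A(x)=a(x)ee^\top$ and $C(x)=f(x)e$. Then $f=a\,e^\top GU/\lambda$, so $\mathbb E_x[f^2/a]=1/\lambda$. For every unit vector $w$, the Cauchy–Schwarz inequality gives
$$w^\top\mathbb E_x\big[|f|\,G^\top e\big]\le\big(\mathbb E_x[f^2/a]\big)^{1/2}(w^\top Mw)^{1/2}\le1.$$
Thus $\|\mathbb E_x[|f|G^\top e]\|^2\le1$. Expand this norm by Lemma A.1 and subtract (7) to get
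$$\mathbb E_{x,x'}\Big[\beta(r_{xx'})\big(|f(x)f(x')|-f(x)f(x')\big)\Big]\le o_P(1).$$
The integrand is nonnegative. Outside a set of pairs of mass $o(1)$, we have $0<\beta(-\rho)\le\beta(r_{xx'})\le\beta(\rho)$. It follows that
$$(\mathbb E_x|f|)^2=(\mathbb E_xf)^2+o_P(1)=\xi+o_P(1).$$
Equation (7) now gives $1\le\beta(\rho)\xi+o_P(1)$, and (9) finishes the proof. ∎

### B.4 Proof of Theorem 4.3

Let $V$ have degree $K$. By Lemmas B.1 and B.4(c),
$$P_VU=P_V\,\mathbb E_x[G_{\le K}(x)^\top C(x)]+o_P(1).$$
Lemma A.2 with $s=1$ then gives
$$(c-1)\operatorname{Ov}(V)\le\mathbb E_{x,x'}\big[\beta_K(r_{xx'})\langle C(x),C(x')\rangle_F\big]+o_P(1).\tag{10}$$

**(a)** For every integer $i\ge0$,
$$\mathbb E_{x,x'}\big[r_{xx'}^i\langle C(x),C(x')\rangle_F\big]=\big\|\mathbb E_x\big[(x/\|x\|)^{\otimes i}\otimes C(x)\big]\big\|_F^2\ge0.$$
We may therefore apply the coefficientwise bound of Lemma A.3 inside (10). Equation (7) then gives the claim.

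**(b)** For equicorrelated data, (8) and (10) give $\operatorname{Ov}(V)\le\beta_K(\rho)/\beta(\rho)+o_P(1)$. If $\beta_K(\rho)=0$, there is nothing more to prove.

Otherwise let $Y=\mathbb E_xG_{\le K}(x)$. Its entries are polynomials of degree at most $K$. By Lemma A.2, it satisfies Lemma B.2 with $a=b=\beta_K(\rho)$. The resulting formula has overlap $\beta_K(\rho)\xi+o_P(1)$, which attains the bound by (8).

**(c)** The function $B$ of Lemma A.4 is the generating function of a nonnegative integer random variable $Z$, and $\omega_\rho=\Pr[Z\le K]$. Since $\mathbb EZ=B'(1)=O(L^3)$, Markov's inequality gives $1-\omega_\rho\le C_\rho L^3/K$.

Now let $K/L\to\infty$ and $v=\sqrt{L^3/K}\to\infty$. Put $a=(3/\pi^2)^{1/3}$. For fixed $y>0$, the number $\tau=yv/K$ satisfies $\tau\to0$ and $\tau L^3=yv^3\to\infty$. Lemma A.4(c) gives
$$\frac1v\log\mathbb E\,e^{-yvZ/K}\to-a\,y^{1/3}.\tag{11}$$

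For the upper bounds take $y_0=1/(3\pi)$, so that $ay_0^{1/3}=1/\pi$. At $s=e^{-y_0v/K}$,
$$s^{-K}B(s)=\exp\Big(-\Big(\frac2{3\pi}+o(1)\Big)v\Big).$$
This bounds $\omega_\rho$ from above by Markov's inequality. With $\rho=0$ it also bounds $\bar\omega/8$ from above, since $s\to1$.

For the lower bounds we use the standard exponential change of measure. Fix $y>y_0$ and reweight the law of $Z$ in proportion to $e^{-yvZ/K}$. Apply (11) at values slightly above and below $y$. Chernoff's inequality then shows that, under the new law,
$$Z/K\to\zeta:=\tfrac a3\,y^{-2/3}<1\quad\text{in probability.}$$
Undoing the reweighting gives, for $0<\varepsilon<1-\zeta$,
$$\omega_\rho\ge\Pr\big[|Z/K-\zeta|\le\varepsilon\big]\ge\exp\Big(v\big(y(\zeta-\varepsilon)-ay^{1/3}-o(1)\big)\Big).$$
Let $\varepsilon\downarrow0$ and then $y\downarrow y_0$. Then $\zeta\to1$, and the coefficient of $v$ tends to $y_0-1/\pi=-2/(3\pi)$. Finally, Markov's inequality gives $\bar\omega\ge\omega_0$, so the same lower bound holds for $\bar\omega$. ∎
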